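# Optimal Regret Exponents for Indirect Query Bayesian Optimization with Gaussian Kernels and Gaussian Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a function can be maximized from noisy blurred evaluations in the multi-resolution model of *Indirect Query Bayesian Optimization (IQBO)*. We assume a Gaussian kernel prior with lengthscale $\ell$, a fixed noise level, and Gaussian averaging windows centred in a compact domain with nonempty interior. The optimal expected simple regret after $T$ queries is then $T^{-(1+o(1))\omega_T}$, where $\omega_T$ is a planar harmonic measure determined by the available window widths. The set of widths is arbitrary and may depend on $T$, provided its infimum stays bounded. The lower bound covers all adaptive policies, and a non-adaptive policy attains it.

A fixed finite set of positive widths never gives a polynomial rate. Allowing all widths of at least $\delta$ gives the exponent $\frac2\pi\arcsin\frac{\ell^2}{\ell^2+2\delta^2}$. A dyadic hierarchy of widths reaches the exponent of direct queries exactly when its depth grows faster than $\sqrt{\log\log T}$.

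## 1 Introduction

In Bayesian optimization (BO), an agent looks for the maximum of an unknown function $f$ using a limited number of noisy evaluations. Zhang et al. (2024) introduced IQBO for situations in which each measurement returns an average of $f$. In their multi-resolution setting, the agent chooses the centre $\xi$ and the width $\delta$ of an averaging window, and narrow windows are expensive.

For the Gaussian kernel, they give an $\tilde O(T^{-1/2})$ bound on *instant regret* when the widths shrink roughly as $t^{-1/4}$. Instant regret scores the averages that were queried. They give no rate for *simple regret*, which scores the final recommendation, and no lower bound. This leaves a basic question: *given the resolutions that an instrument offers, how well can any policy locate the maximum?*

We answer it for Gaussian kernels and Gaussian windows. Place each available width $\delta$ at the point $1+2\delta^2/\ell^2$ of the complex plane, and start a planar Brownian motion at $1$. Let $\omega_T$ be the probability that it comes within $1/\log T$ of one of these points before reaching the imaginary axis. Under Assumptions 2.3 and 2.4, Theorem 5.6 shows that the optimal expected simple regret is $T^{-(1+o(1))\omega_T}$. In every fixed dimension, this gives the following rates.

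| Available widths | Optimal expected simple regret |
|---|---|
| Fixed distinct $\delta_1,\dots,\delta_L>0$ | $\exp\Big(-(1+o(1))\frac{\log T}{\log\log T}\sum_j\log\big(1+\frac{\ell^2}{\delta_j^2}\big)\Big)$ |
| All widths at least a fixed $\delta$ | $T^{-\frac2\pi\arcsin\frac{\ell^2}{\ell^2+2\delta^2}+o(1)}$ |
| The single width $\ell(\log T)^{-\gamma}$, $\gamma>0$ | $T^{-\min(2\gamma,1)+o(1)}$ |
| $\delta_02^{-j}$ for $0\le j\le y\sqrt{\frac12\log_2\log T}$ | $T^{-(1-1/\cosh y)+o(1)}$ |

The first two rows show that adding only *coarser* windows can turn a subpolynomial rate into a polynomial one. The last two show that simple regret needs far less resolution than the $t^{-1/4}$ schedule provides.

This paper makes four **contributions** in this model. 1) We prove a lower bound for all adaptive policies, uniformly over the set of widths. 2) We give a non-adaptive policy that matches it to leading order in the exponent. Both bounds also hold, with half the exponent, in the worst case over the unit ball of the kernel's Hilbert space. 3) We evaluate the exponent in the cases above and characterize the fixed sets of widths that permit a polynomial rate. 4) We show that the power $1/4$ in the schedule of Zhang et al. cannot be lowered for instant regret.

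## 2 Problem Setup and Motivations

The objective $f:\mathbb R^d\to\mathbb R$ is to be maximized over $\mathcal X\subset\mathbb R^d$, and $x_*$ denotes a maximizer. Let $\Delta\subset[0,\infty)$ be the set of available widths. At iteration $t$, the agent picks $a_t=(\xi_t,\delta_t)\in\mathcal A:=\mathcal X\times\Delta$ and observes
$$z_t=g_f(a_t)+\epsilon_t,\qquad g_f(\xi,\delta):=\mathbb E_{X\sim\mathcal N(\xi,\delta^2I)}[f(X)],$$
with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$. As in the Gaussian multi-resolution example of Zhang et al., the window is not truncated to $\mathcal X$. After $T$ queries, the agent recommends $x_T\in\mathcal X$. A policy may be adaptive and randomized, and it knows $T$ and the model.

**Motivation: Limited Resolution.** An imaging device has a finest usable resolution, and a privacy rule may impose a smallest aggregation scale. Zhang et al. assume that queries can concentrate arbitrarily tightly around $x_*$, which here means $\inf\Delta=0$. We drop this assumption.

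**Motivation: Hierarchical Search.** The tree search of Zhang et al. assigns one width to each level, so a tree of finite depth offers finitely many widths. Letting $\Delta$ depend on $T$ allows us to ask how deep the tree must be for a given budget.

**Evaluation Metric.** We use the two regrets of IQBO. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of the prior covariance $k$, with norm $\|\cdot\|$.

**Definition 2.1 (Regrets).** The simple regret is $r_T:=f(x_*)-f(x_T)$. The instant regret is $r_T^g:=f(x_*)-\max_{t\le T}g_f(a_t)$.

**Definition 2.2 (Optimal simple regret).** With infima taken over all policies,
$$R_T(\Delta):=\inf\ \mathbb E_{f\sim\mathcal{GP}(0,k)}\,\mathbb E[r_T\mid f],\qquad R_T^{\rm wc}(\Delta):=\inf\ \sup_{\|f\|\le1}\mathbb E[r_T\mid f].$$

The following assumptions hold throughout.

**Assumption 2.3.** The kernel is $k(x,x')=\exp(-|x-x'|^2/(2\ell^2))$ on $\mathbb R^d$. The domain $\mathcal X$ is compact with nonempty interior, and $\sigma>0$. None of these depends on $T$.

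**Assumption 2.4.** The set $\Delta$ may depend on $T$, but it contains a width of at most $D$, where $D$ is fixed.

The positive constants $c$, $C$ and $T_0$ depend only on $\mathcal X,\ell,\sigma,D$ and may change between occurrences. We abbreviate
$$n:=\log T,\qquad \lambda:=\log n,\qquad \kappa:=\frac{\log\lambda}{\lambda}.$$

## 3 Background and Related Work

**Harmonic Measure.** Let $\mathbb H=\{v\in\mathbb C:\operatorname{Re}v>0\}$. For a closed set $E\subset\mathbb H$, let $\omega(v,E)$ be the probability that planar Brownian motion started at $v$ visits $E$ before the imaginary axis. A visit at time zero counts. The Green function of $\mathbb H$ with a real pole $w>0$ is
$$G(v,w)=\log\left|\frac{v+w}{v-w}\right|=\frac12\log\left(1+\frac{4w\operatorname{Re}v}{|v-w|^2}\right).\tag{1}$$
We use four classical facts (Port and Stone 1978; Ransford 1995; Saff and Totik 1997, Section II.5).

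- **(H1)** Let $E$ be a finite union of closed discs or nondegenerate closed real intervals. Then $\omega(\cdot,E)$ is continuous on $\overline{\mathbb H}$, harmonic on $\mathbb H\setminus E$, equal to $1$ on $E$, and zero on the imaginary axis.
- **(H2)** By the strong Markov property, $\omega(v,E')\ge\omega(v,E)\inf_{w\in E}\omega(w,E')$.
- **(H3)** If $E\subset\{\operatorname{Re}w\ge r\}$, then $\omega(v,E)\le\operatorname{Re}v/r$.
- **(H4)** If $E$ is a finite union of nondegenerate compact real intervals, there is a finite atomless measure $\mu$ on $E$ with $\omega(v,E)=\int G(v,w)\,d\mu(w)$ for all $v\in\mathbb H$.

We apply the maximum principle only to functions that are bounded above, so the boundary point at infinity can be ignored.

**Regret Bounds for BO.** With direct queries and the Gaussian kernel, the worst-case simple regret is $T^{-1/2}$ up to logarithmic factors (Scarlett, Bogunovic, and Cevher 2017; Vakili et al. 2021). Bayesian analyses gain from the quadratic shape of a sample path near its maximum (Scarlett 2018; Iwazaki 2025). The same effect explains the factor of two between our Bayesian and worst-case exponents. We quantify it by a convexity argument in the spirit of Kim and Pollard (1990, Lemma 2.6).

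**Indirect Query and Integrated Feedback.** The closest work is Zhang et al. (2024), who use the posterior of Chau, Bouabid, and Sejdinovic (2021). Zhang, Tsuchida, and Ong (2022) also observe averages, but their goal is to recommend a good cell. Fiegel, Gabillon, and Valko (2020) prove multi-fidelity lower bounds when only the size of the bias is constrained. In IQBO the bias is a known linear transform of $f$, so it can be partly undone. We know of no earlier work that determines the regret exponent as a function of the available widths.

**Analytic Continuation.** That harmonic measure controls analytic continuation is the classical two-constants theorem. Quantitative versions include Demanet and Townsend (2019), Trefethen (2020), and Grabovsky and Hovsepyan (2020). Brown and Grabovsky (2024) obtain the same arcsine function for extrapolating Hardy-class and completely monotone functions from an interval. These works concern one complex variable. Our agent sees a function of $d$ further variables at each width, and the main task is to show what this is worth: one width acts like a disc of radius about $1/\log T$.

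We also borrow three tools. Hall et al. (2023) develop the heat flow in complex time on the Segal–Bargmann space, which corresponds to $\mathcal H$. Series solutions of the heat equation with data at one spatial point are classical (Widder 1975). Placing zeros according to an equilibrium measure is standard in approximation theory (Saff and Totik 1997).

## 4 Methods

We first define the quantity that governs the regret and then give a policy that attains it.

### 4.1 The Resolution Exponent

Put $v(\delta):=1+2\delta^2/\ell^2$ and $V:=v(\Delta)$. For $h\in\mathcal H$, the feedback $g_h(\xi,\delta)$ extends holomorphically in $v$ to $\mathbb H$ (Appendix A). Data are available at $v\in V$, and the objective is the value at $v=1$.

**Definition 4.1 (Resolution exponent).** Let $N:=\{w\in\mathbb C:\operatorname{dist}(w,V)\le1/\log T\}$. The resolution exponent is $\omega_T=\omega_T(\Delta):=\omega(1,N)$.

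### 4.2 A Non-adaptive Policy

The policy spreads its queries over many widths, including widths much larger than the finest one.

> **Algorithm 1: Resolution Sweep**
>
> **Input:** budget $T\ge T_0$, widths $\Delta$, and a fixed cube contained in $\mathcal X$.
>
> 1. Choose $\Delta_T\subset\Delta$ so that $V_T:=v(\Delta_T)$ is a maximal $1/n$-separated subset of $V\cap[1,\lambda^2]$.
> 2. Set $q=\lceil2n/\lambda\rceil$. Let $\Gamma$ be the grid on the cube with $q+1$ equally spaced points per axis.
> 3. Cycle through the queries in $\Gamma\times\Delta_T$ for $T$ iterations.
>
> **Return** a maximizer $x_T\in\mathcal X$ of the posterior mean $m_T$ of $f$.

For large $T$, the set $\Gamma\times\Delta_T$ is nonempty and has at most $n^{d+2}$ elements.

## 5 Theoretical Analysis

We state the lemmas in the order in which they are used, followed by the main theorem. Appendix B contains the proofs. In the lemmas and proofs, $T\ge T_0$. We also rescale and translate so that $\ell=1$ and the cube of Algorithm 1 is $[-\rho,\rho]^d$. Fix a larger cube $Q\supset\mathcal X$.

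### 5.1 Upper Bound for Resolution Sweep

Both bounds use the same finite union of intervals,
$$K:=\bigcup_{v\in V_T}\left[v+\tfrac1n,\ v+\tfrac2n\right],\qquad \bar\omega:=\omega(1,K).$$
The first lemma lets us replace $N$ by $K$.

**Lemma 5.1 (Discretization).**
(a) If $\operatorname{dist}(v,K)\le\lambda^4/n$, then $\omega(v,K)\ge1-C\kappa$.
(b) We have $\bar\omega\ge c/\lambda$ and $|\bar\omega/\omega_T-1|\le C\kappa$.

Next we bound every function that the queries of Algorithm 1 fail to detect.

**Lemma 5.2 (Stability).** Let $a_1,\dots,a_T$ be the queries of Algorithm 1. If $\|h\|\le1$ and $\sum_tg_h(a_t)^2\le\sigma^2$, then for all $x\in Q$ and $|\alpha|\le d+1$,
$$|\partial^\alpha h(x)|\le\eta:=T^{-(1-C/\lambda)\bar\omega/2}.$$

The posterior uncertainty in $\nabla f$ is therefore at most of order $\eta$. The following lemma converts this into an expected regret of roughly $\eta^2$.

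**Lemma 5.3 (Near-optimal points).** Let $f\sim\mathcal{GP}(0,k)$ and $\mathcal X_\varepsilon:=\{x\in\mathcal X:f(x)\ge f(x_*)-\varepsilon\}$. For all $\varepsilon,r>0$,
$$\mathbb P(\operatorname{diam}\mathcal X_\varepsilon\ge r)\le C\varepsilon/r^2.$$

### 5.2 Lower Bound for All Policies

We need a perturbation that moves the maximizer and is nearly invisible at every location and every available width. The next lemma builds an objective from a function of the width variable alone.

**Lemma 5.4 (Lifting).** Let $B$ be holomorphic on $\mathbb H$, real on $(0,\infty)$, and bounded by $1$ in modulus. Write $B\big(\frac{1+\theta}{1-\theta}\big)=\sum_{j\ge0}b_j\theta^j$ and define
$$h(x):=e^{-|x|^2/2}\sum_{j\ge0}\frac{b_j\,x_1^{2j+1}}{(2j+1)!!}.$$
Then $\|h\|\le1$. Moreover, for all $\xi\in\mathbb R^d$, $\delta\ge0$ and $0<\tau<1/4$, with $v=v(\delta)$,
$$|g_h(\xi,\delta)|\le|\xi|\,e^{|\xi|^2/(2\tau)}\max_{|v'-v|\le4\tau v}|B(v')|.$$

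Placing the zeros of $B$ on $K$ produces the perturbation.

**Lemma 5.5 (Hidden slope).** There are $h\in\mathcal H$ with $\|h\|\le1$ and $\beta\in[T^{-(1+C\kappa)\bar\omega/2},1]$ such that

- $|g_h(\xi,\delta)|\le T^{-1/2}$ for all $|\xi|\le\operatorname{diam}\mathcal X$ and all $\delta\in\Delta$;
- $\partial_1h(x)\ge\beta/2$ for all $|x|\le n^{-2}$.

The exponents in Lemmas 5.2 and 5.5 agree, which leads to our main result.

**Theorem 5.6 (Optimal simple regret).** Under Assumptions 2.3 and 2.4, there are $C$ and $T_0$, independent of $\Delta$, such that for all $T\ge T_0$,
$$T^{-(1+C\kappa)\,\omega_T(\Delta)}\le R_T(\Delta)\le T^{-(1-C\kappa)\,\omega_T(\Delta)},$$
$$T^{-(1+C\kappa)\,\omega_T(\Delta)/2}\le R_T^{\rm wc}(\Delta)\le T^{-(1-C\kappa)\,\omega_T(\Delta)/2},$$
where $\kappa=\log\log\log T/\log\log T$. Algorithm 1 attains both upper bounds.

The error in the exponent is multiplicative. The theorem therefore identifies the leading term of $\log R_T$ even when $\omega_T\to0$. Direct queries are the case $\Delta=\{0\}$, for which $\omega_T=1$.

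### 5.3 Instant Regret of Multi-resolution Queries

Instant regret charges the agent for the blur itself, however well $f$ has been learned.

**Proposition 5.7.** There is an event of prior probability at least $c$ on which
$$g_f(\xi,\delta)\le f(x_*)-\delta^2/\ell^2\qquad\text{for all }\xi\in\mathcal X,\ 0\le\delta\le D.$$
On this event, every policy that uses widths of at most $D$ has $r_T^g\ge\min_{t\le T}\delta_t^2/\ell^2$.

Consequently, a decreasing deterministic schedule can give instant regret $\tilde O(T^{-1/2})$ at every fixed confidence level only if $\delta_T=\tilde O(T^{-1/4})$. For that target, the schedule of Zhang et al. can be relaxed by at most logarithmic factors.

## 6 Examples

We now evaluate Theorem 5.6 under the same assumptions. Each rate below also holds for $R_T^{\rm wc}$ with the exponent halved.

**Corollary 6.1 (Finitely many widths).** If $\Delta$ consists of fixed distinct widths $\delta_1,\dots,\delta_L>0$, then
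$$R_T(\Delta)=\exp\Bigg(-(1+o(1))\frac{\log T}{\log\log T}\sum_{j=1}^L\log\Big(1+\frac{\ell^2}{\delta_j^2}\Big)\Bigg).$$

In this model, no acquisition function gives a polynomial rate on a fixed finite tree of positive widths. Every distinct width contributes its own term, however coarse it is.

**Corollary 6.2 (Any fixed set of widths).** If $\Delta$ does not depend on $T$, then $R_T(\Delta)=T^{-\omega(1,\overline V)+o(1)}$. The exponent is $1$ if $\inf\Delta=0$. If $\inf\Delta>0$, it is positive exactly when $\overline V$ has positive logarithmic capacity. In particular,
$$R_T([\delta,\infty))=T^{-\frac2\pi\arcsin\frac{\ell^2}{\ell^2+2\delta^2}+o(1)}.$$

For example, take $\delta=\ell/\sqrt2$. This width alone gives regret $T^{-(\log3+o(1))/\log\log T}$, while allowing all coarser widths gives $T^{-1/3+o(1)}$. This is consistent with data processing. A coarse window is an average of finer windows centred throughout $\mathbb R^d$, whereas the agent can centre a window only in $\mathcal X$.

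**Corollary 6.3 (Widths that depend on the budget).**

(a) For fixed $\gamma>0$, we have $R_T(\{\ell(\log T)^{-\gamma}\})=T^{-\min(2\gamma,1)+o(1)}$.

(b) Fix $\delta_0>0$ and let $\Delta=\{\delta_02^{-j}:0\le j\le L_T\}$. If $L_T\big/\sqrt{\tfrac12\log_2\log T}\to y\in[0,\infty]$, then
$$R_T(\Delta)=T^{-(1-1/\cosh y)+o(1)}.$$

Thus a single width of order $(\log T)^{-1/2}$ matches the exponent of direct queries. Applying (b) along subsequences shows that a dyadic hierarchy does so exactly when $L_T/\sqrt{\log\log T}\to\infty$. Reaching the width $T^{-1/4}$ would take depth about $\frac14\log_2T$.

## 7 Conclusion

For Gaussian kernels and Gaussian windows, one harmonic measure determines the optimal simple regret exponent of multi-resolution IQBO. It depends on the whole set of widths, and adaptivity does not improve it. The results are asymptotic: $\kappa$ decays very slowly, and we do not determine lower-order factors. Other kernels, truncated windows and unknown conditional distributions are outside our analysis.

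# Appendix

## A The Prior and Posterior

**Series expansion.** The functions $\psi_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$, for $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$ (Steinwart, Hush, and Scovel 2006). The prior is $f=\sum_\alpha Z_\alpha\psi_\alpha$ with independent standard normal $Z_\alpha$. Almost surely, $f$ is smooth, and it and its derivatives grow at most linearly.

For $h\in\mathcal H$, let $W=\sum_\alpha Z_\alpha\langle h,\psi_\alpha\rangle\sim\mathcal N(0,\|h\|^2)$. The Cameron–Martin formula (Bogachev 1998) states that for every measurable $\Phi\ge0$,
$$\mathbb E\,\Phi(f)=\mathbb E\big[\Phi(f\pm h)\,e^{\mp W-\|h\|^2/2}\big].\tag{2}$$

**Holomorphic extension.** Every $h\in\mathcal H$ has the form $h(x)=\mathbb E[F(\nu)e^{i\nu\cdot x}]$, where $\nu\sim\mathcal N(0,I)$ and $\mathbb E|F(\nu)|^2=\|h\|^2$. Define
$$u_h(\zeta,v):=\mathbb E\big[F(\nu)\,e^{i\nu\cdot\zeta-(v-1)|\nu|^2/4}\big].$$
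This function is holomorphic on $\mathbb C^d\times\mathbb H$. It satisfies $u_h(x,1)=h(x)$ and $u_h(\xi,v(\delta))=g_h(\xi,\delta)$. If $\|h\|\le1$, the Cauchy–Schwarz inequality gives
$$|u_h(\zeta,v)|\le(\operatorname{Re}v)^{-d/4}e^{|\operatorname{Im}\zeta|^2/\operatorname{Re}v},\qquad |\partial_x^\alpha u_h(x,v)|\le C(\operatorname{Re}v)^{-d/4-|\alpha|/2},\tag{3}$$
where the second bound is for real $x$ and $|\alpha|\le d+1$.

**Posterior variance.** Fix deterministic queries, and write $\mathcal L_th=g_h(a_t)$ and $\mathcal Lh=\partial^\alpha h(x)$. The posterior mean of $\mathcal Lf$ is a linear combination $\sum_tc_tz_t$. The posterior variance is
$$\Big\|\mathcal L-\sum_tc_t\mathcal L_t\Big\|^2+\sigma^2\sum_tc_t^2=\sup\Big\{(\mathcal Lh)^2:\|h\|^2+\sigma^{-2}\sum_t(\mathcal L_th)^2\le1\Big\}.\tag{4}$$
The left side is the mean squared error under the prior. The right side is the quadratic form of the posterior covariance $(I+\sigma^{-2}\sum_t\mathcal L_t\otimes\mathcal L_t)^{-1}$. By the bias–variance decomposition, the left side also bounds the mean squared error for each fixed $f$ with $\|f\|\le1$.

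## B Proof

### B.1 Proof: Upper Bound for Resolution Sweep

**Proof of Lemma 5.1.** Let $I\subset[1,2\lambda^2]$ be a closed interval of length $1/n$, and put $U(v)=n\int_IG(v,w)\,dw$. This function is bounded, continuous, harmonic off $I$, and zero on the imaginary axis. On $I$,
$$U\le\log(4\lambda^2)+\log(2en)\le\lambda+C\log\lambda.$$
The maximum principle gives
$$\omega(v,I)\ge\frac{U(v)}{\lambda+C\log\lambda}.\tag{5}$$
If $\operatorname{dist}(v,I)\le\lambda^4/n$, then $|v-w|\le2\lambda^4/n$ and $|v+w|\ge1$ for all $w\in I$. Hence $U(v)\ge\lambda-C\log\lambda$, and
$$\omega(v,I)\ge1-C\kappa\qquad\text{whenever }\operatorname{dist}(v,I)\le\lambda^4/n.\tag{6}$$
Since $K$ is a union of such intervals, (a) follows.

By Assumption 2.4, one of the intervals of $K$ lies in $(1,C]$. On it, $G(1,w)\ge2/w\ge c$, so (5) gives $\bar\omega\ge c/\lambda$.

Every point of $K$ is within $1/n$ of an interval $[v,v+1/n]\subset N$ with $v\in V_T$. By (6) and (H2), $\omega_T\ge(1-C\kappa)\bar\omega$.

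Conversely, every point of $N':=N\cap\{\operatorname{Re}w\le\lambda^2-1\}$ is within $4/n$ of $K$. By (a), (H2) and (H3),
$$\bar\omega\ge(1-C\kappa)\,\omega(1,N')\ge(1-C\kappa)(\omega_T-2\lambda^{-2}).$$
Since $\lambda^{-2}\le C\kappa\bar\omega$, this proves (b). ∎

**Proof of Lemma 5.2.** Write $u=u_h$. Each query is repeated at least $\lfloor T/n^{d+2}\rfloor$ times, so
$$|u(\xi,v)|\le e^{-n/2+C\lambda}\qquad(\xi\in\Gamma,\ v\in V_T).\tag{7}$$

*Step 1: from the grid to a ball.* Fix $v\in V_T$. Choose $\rho_1$ so that the ball $|x|\le\rho_1$ contains all points within distance $2$ of $Q$. Let $P$ be the Taylor polynomial of $u(\cdot,v)$ at $0$ of total degree $q$.

For $|x|\le\rho_1$, (3) shows that $s\mapsto u(sx,v)$ is bounded by $e^q$ on the complex disc $|s|\le\sqrt q/\rho_1$. Cauchy's estimates give
$$|u(x,v)-P(x)|\le e^q\sum_{j>q}\Big(\frac{\rho_1}{\sqrt q}\Big)^j\le\Big(\frac{e\rho_1}{\sqrt q}\Big)^q\le e^{-n/2},$$
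because $\frac q2\log q=(1+o(1))n$.

Consider the Lagrange basis for $q+1$ equally spaced nodes in $[-\rho,\rho]$. On $[-\rho_1,\rho_1]$, the sum of its absolute values is at most
$$\sum_{j=0}^q\frac{(\rho_1q/\rho)^q}{j!\,(q-j)!}\le(2e\rho_1/\rho)^q.$$
Interpolating in each coordinate gives $|P(x)|\le C^q\max_\Gamma|P|$. Together with (7), this yields
$$|u(x,v)|\le e^{-n/2+Cn/\lambda}\qquad(|x|\le\rho_1).\tag{8}$$

*Step 2: from one width to an interval.* Let $v'\in[v+1/n,v+2/n]$, and set $s=(v'-v)/2\in[1/(2n),1/n]$. Then
$$\partial_x^\alpha u(\cdot,v')=u(\cdot,v)*\partial^\alpha\phi_s,$$
where $\phi_s$ is the density of $\mathcal N(0,sI)$. Scaling the bound $|\partial^\alpha\phi_1(y)|\le Ce^{-3|y|^2/8}$ gives
$$\int|\partial^\alpha\phi_s|\le Cs^{-|\alpha|/2},\qquad\int_{|y|>2}|\partial^\alpha\phi_s|\le Cs^{-|\alpha|/2}e^{-1/s}.$$
Use (8) for displacements $|y|\le2$, and the bound $|u(\cdot,v)|\le1$ from (3) for the rest. We obtain
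$$|\partial_x^\alpha u(x,v')|\le e^{-A_0}\qquad(x\in Q,\ v'\in K),\qquad A_0:=n/2-Cn/\lambda.$$

*Step 3: from the intervals to the objective.* Fix $x\in Q$, and consider
$$v\mapsto\log|\partial_x^\alpha u(x,v)|+A_0\,\omega(v,K)$$
on $\{\operatorname{Re}v>1/n\}\setminus K$. This function is subharmonic, and it is bounded above by (3). Its boundary values on $K$ are at most $0$. On the line $\operatorname{Re}v=1/n$, they are at most $C\lambda+A_0/n$, by (3) and (H3).

The maximum principle at $v=1$ gives $\log|\partial^\alpha h(x)|\le-A_0\bar\omega+C\lambda$. Finally, $\lambda\le C\bar\omega n/\lambda$ by Lemma 5.1, so the last term is absorbed into the definition of $\eta$. ∎

**Proof of Lemma 5.3.** Let $\psi$ be one of the basis functions $\psi_0,x_1\psi_0,\dots,x_d\psi_0$, and let $Z$ be its coefficient in $f$. Condition on all other coefficients. The function
$$\varphi(z):=\max_{\mathcal X}\,(f-Z\psi+z\psi)$$
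is then deterministic, convex and $1$-Lipschitz.

For $s>0$, put $S=\varphi(Z+s)+\varphi(Z-s)-2\varphi(Z)\ge0$. The map $s\mapsto\mathbb E\varphi(Z+s)$ has second derivative $\mathbb E[Z\varphi'(Z+s)]\le1$. Therefore $\mathbb ES\le s^2$.

For $x,x'\in\mathcal X_\varepsilon$, we have
$$\varphi(Z+s)\ge\varphi(Z)-\varepsilon+s\psi(x),\qquad\varphi(Z-s)\ge\varphi(Z)-\varepsilon-s\psi(x').$$
Take $s=4\varepsilon/r$. If $\psi$ varies by at least $r$ on $\mathcal X_\varepsilon$, these inequalities force $S\ge2\varepsilon$. By Markov's inequality, this has probability at most $8\varepsilon/r^2$.

The function $\psi_0$ is bounded away from zero on $\mathcal X$, and $x_i=(x_i\psi_0)/\psi_0$. Hence $|x-x'|\le C\max_\psi|\psi(x)-\psi(x')|$ on $\mathcal X$. A union bound over the $d+1$ functions finishes the proof. ∎

**Proof of Theorem 5.6, upper bounds.** Let $\Lambda:=\max_Q|\nabla(f-m_T)|$. Since $x_T$ maximizes $m_T$,
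$$r_T\le(f-m_T)(x_*)-(f-m_T)(x_T)\le\Lambda|x_*-x_T|\le C\Lambda.\tag{9}$$
Applying the fundamental theorem of calculus in each coordinate gives
$$\Lambda\le C\sum_{|\alpha|\le d+1}\int_Q|\partial^\alpha(f-m_T)|.\tag{10}$$
By (4) and Lemma 5.2, each integrand has second moment at most $\eta^2$. This holds both under the prior and for each fixed $f$ with $\|f\|\le1$. In the latter case, (9) and (10) give $\mathbb E[r_T\mid f]\le C\eta$.

Under the prior, $\partial^\alpha(f-m_T)(x)$ is a centred Gaussian variable. Minkowski's inequality in (10) gives $(\mathbb E\Lambda^p)^{1/p}\le C\sqrt p\,\eta$ for $p\ge2$. Taking $p=2n$ shows that
$$\mathbb P(\Lambda>\Lambda_0)\le e^{-2n},\qquad\Lambda_0:=C\sqrt n\,\eta.$$
By (9) and Cauchy–Schwarz, this event contributes at most $C\eta e^{-n}\le C\eta^2$ to $\mathbb Er_T$.

Now suppose that $\Lambda\le\Lambda_0$ and $\varepsilon/2<r_T\le\varepsilon$. Then (9) gives $\operatorname{diam}\mathcal X_\varepsilon\ge\varepsilon/(2\Lambda_0)$. By Lemma 5.3, this event has probability at most $C\Lambda_0^2/\varepsilon$, so it contributes at most $C\Lambda_0^2$.

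Since $\eta\ge e^{-n/2}$, at most $Cn$ dyadic values of $\varepsilon$ cover the range $\Lambda_0^2<r_T\le C\Lambda_0$. Smaller regrets contribute at most $\Lambda_0^2$. We conclude that
$$R_T(\Delta)\le Cn^2\eta^2,\qquad R_T^{\rm wc}(\Delta)\le C\eta.$$
By Lemma 5.1, $T^{\kappa\bar\omega}\ge\exp(cn/\lambda^2)$, which eventually exceeds every fixed power of $n$. Absorbing the prefactors and replacing $\bar\omega$ by $(1+O(\kappa))\omega_T$ gives the stated bounds. ∎

### B.2 Proof: Lower Bound for All Policies

**Proof of Lemma 5.4.** Write
$$b(\theta)=\sum_jb_j\theta^j,\qquad P(y)=\sum_j\frac{b_jy^{2j+1}}{(2j+1)!!}.$$
The coefficients $b_j$ are real, and $\sum_jb_j^2\le1$ by Parseval's identity. Expanding $h$ in the basis $\psi_\alpha$ gives
$$\|h\|^2=\sum_jb_j^2\,\frac{(2j+1)!}{((2j+1)!!)^2}=\sum_jb_j^2\,\frac{(2j)!!}{(2j+1)!!}\le1.$$

Set $\theta=\delta^2/(1+\delta^2)=(v-1)/(v+1)$ and $y=(1-\theta)\xi_1$. Completing the square shows that, with $Z\sim\mathcal N(0,1)$,
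$$g_h(\xi,\delta)=(1-\theta)^{d/2}e^{-(1-\theta)|\xi|^2/2}\ \mathbb EP(y+\sqrt\theta Z).\tag{11}$$
The binomial theorem and the Gaussian moments give
$$\frac{\mathbb E(y+\sqrt\theta Z)^{2j+1}}{(2j+1)!!}=\sum_{i=0}^j\binom ji\theta^{j-i}\frac{y^{2i+1}}{(2i+1)!!}.$$
Multiplying by $b_j$ and summing yields
$$\mathbb EP(y+\sqrt\theta Z)=\sum_{i\ge0}\frac{b^{(i)}(\theta)}{i!}\,\frac{y^{2i+1}}{(2i+1)!!}.\tag{12}$$
The interchanges are justified by absolute convergence, because $|b_j|\le1$, $\theta<1$, and $\sum_j|s|^{2j+1}/(2j+1)!!\le|s|e^{s^2/2}$.

Let $r=\tau(1-\theta)$. If $|\theta'-\theta|\le r$, then $v'=(1+\theta')/(1-\theta')$ satisfies
$$|v'-v|\le(v+1)\frac{\tau}{1-\tau}\le4\tau v.$$
Let $M_B$ be the maximum in the statement. Cauchy's estimates give $|b^{(i)}(\theta)|/i!\le M_Br^{-i}$. Since $(2i+1)!!\ge2^ii!$, the series (12) is at most $M_B|y|e^{y^2/(2r)}$ in modulus. The claim follows from (11), because $|y|\le|\xi|$ and $y^2/r\le|\xi|^2/\tau$. ∎

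**Proof of Lemma 5.5.**

*Step 1: choosing the zeros.* Let $\mu$ be the measure given by (H4) for $K$. On $K$ we have $G(1,w)\ge2/w\ge\lambda^{-2}$, so $\mu(K)\le\lambda^2$. Put $A=(1+C_1\kappa)n/2$, where $C_1$ is fixed in Step 2. For large $T$, we have $A\le n$.

Let $J=\lfloor A\mu(K)\rfloor\le n\lambda^2$. For $1\le j\le J$, let $w_j\in K$ be the smallest point with $A\mu((1,w_j])=j$. Every interval $I$ then satisfies
$$\big|\#\{j:w_j\in I\}-A\mu(I)\big|\le1.\tag{13}$$
Define
$$B(v):=e^{-2nv/\lambda^2}\prod_{j=1}^J\frac{w_j-v}{w_j+v},\qquad\beta:=B(1)\in(0,1].$$
This $B$ satisfies the hypotheses of Lemma 5.4. Let $h$ be the resulting function.

The function $G(1,\cdot)$ decreases on $(1,\infty)$. With $w_0=1$, each interval $(w_{j-1},w_j]$ has $A\mu$-mass $1$. Hence $\sum_jG(1,w_j)\le A\bar\omega$. Using $\bar\omega\ge c/\lambda$, we get
$$\log(1/\beta)\le A\bar\omega+2n/\lambda^2\le(1+C\kappa)\bar\omega n/2.$$

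*Step 2: every query is small.* Set $\tau=\lambda/n$. Let $v\in V$ and $|v'-v|\le4\tau v$.

If $v>\lambda^2$, then $\operatorname{Re}v'\ge\lambda^2/2$, and the exponential factor gives $|B(v')|\le e^{-n}$.

If $v\le\lambda^2$, obtain $v^\sharp$ by moving $v'$ vertically by $1/n$, away from the real axis. Then $\operatorname{dist}(v^\sharp,K)\le(4\lambda^3+3)/n\le\lambda^4/n$. By (1), for all $w>0$,
$$G(v',w)\ge G(v^\sharp,w),\qquad0\le G(v^\sharp,w)\le\log(1+2n|v^\sharp|)\le2\lambda.$$
Formula (1) also shows that $G(v^\sharp,w)$ is a decreasing function of $w+|v^\sharp|^2/w$. Its superlevel sets in $w$ are therefore intervals. Apply (13) to these sets and integrate over the levels in $[0,2\lambda]$. With Lemma 5.1(a), this gives
$$-\log|B(v')|\ge\sum_jG(v^\sharp,w_j)\ge A\,\omega(v^\sharp,K)-2\lambda\ge A-C\kappa n.$$
Here $C$ does not depend on $C_1$, because $A\le n$.

In both cases, Lemma 5.4 gives, for $|\xi|\le\operatorname{diam}\mathcal X$ and $\delta\in\Delta$,
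$$|g_h(\xi,\delta)|\le\exp\big(Cn/\lambda+C\kappa n-A\big).$$
Since $1/\lambda\le\kappa$, a sufficiently large constant $C_1$ makes this at most $e^{-n/2}=T^{-1/2}$.

*Step 3: the slope near the origin.* Every zero satisfies $w_j\ge1+1/n$. On the disc $|v-1|\le n^{-3}$, it follows that
$$|B'/B|\le2n/\lambda^2+J(2n+1)\le n^3,$$
and so $|B|\le e\beta$ there. This disc contains the image of $|\theta|\le n^{-3}/4$ under $v=(1+\theta)/(1-\theta)$. Hence $b_0=\beta$ and $|b_j|\le e\beta(4n^3)^j$.

Let $P$ be as in the proof of Lemma 5.4. For $|y|\le n^{-2}$,
$$|P'(y)-\beta|\le e\beta\sum_{j\ge1}(4/n)^j\le\beta/4,\qquad|P(y)|\le2\beta n^{-2}.$$
Therefore $\partial_1h(x)=e^{-|x|^2/2}\big(P'(x_1)-x_1P(x_1)\big)\ge\beta/2$ for $|x|\le n^{-2}$. ∎

**Proof of Theorem 5.6, lower bounds.** Fix any policy. Write $r(f,x)=\max_{\mathcal X}f-f(x)$, and let $\mathcal R(f)$ be the policy's expected simple regret on $f$.

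*Two-point bound.* Suppose that $|g_h|\le T^{-1/2}$ on $\mathcal A$. Let $P_\pm$ be the laws of the queries, observations and recommendation under $f\pm h$. The chain rule gives $\mathrm{KL}(P_+\|P_-)\le2/\sigma^2$, also for adaptive queries. The Bretagnolle–Huber inequality states that $\int\min(dP_+,dP_-)\ge\frac12e^{-\mathrm{KL}(P_+\|P_-)}$ (Tsybakov 2009, Lemma 2.6). Hence
$$\mathcal R(f+h)+\mathcal R(f-h)\ge c\,\inf_{x\in\mathcal X}\big[r(f+h,x)+r(f-h,x)\big].\tag{14}$$

*Worst case.* Take $f=0$ and $h$ from Lemma 5.5. The bracket in (14) equals $\max_{\mathcal X}h-\min_{\mathcal X}h\ge\beta n^{-2}$. Thus $R_T^{\rm wc}(\Delta)\ge c\beta n^{-2}$.

*Bayesian case.* Write $f=Z_0\psi_0+f^\perp$, where the two terms are independent. Choose $Y$ so that, with positive probability, $|f^\perp|$ and $|\partial_1^2f^\perp|$ are at most $Y$ on $Q$. Choose $M_0$ with $M_0(1-e^{-\rho^2/8})>2Y$, and require also that $Z_0\in[M_0,M_0+1]$.

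The resulting event has probability at least $c$. On it, $|x_*|\le\rho/2$ and $|\partial_1^2f|\le M$ on $Q$, for a constant $M\ge1$.

Cover the ball $|x|\le\rho/2$ by at most $Cn^{2d}$ balls of radius $n^{-2}/2$ centred in it. For one deterministic centre $x_0$, the event
$$\mathcal E:=\big\{|x_*-x_0|\le n^{-2}/2,\ \ \max_Q|\partial_1^2f|\le M\big\}$$
has probability at least $cn^{-2d}$.

Replace the function $h$ of Lemma 5.5 by $h(\cdot-x_0)$. Its norm is unchanged. Since $x_0\in\mathcal X$, it still satisfies $|g_h|\le T^{-1/2}$ on $\mathcal A$.

Put $s=\beta/(2Mn^2)$ and $x_\pm=x_*\pm s(1,0,\dots,0)$. On $\mathcal E$, both points lie in $\mathcal X$ and within $n^{-2}$ of $x_0$. For every $x\in\mathcal X$, we then have
$$\begin{aligned}
r(f+h,x)+r(f-h,x)&\ge(f+h)(x_+)+(f-h)(x_-)-2f(x_*)\\
&\ge s\beta-Ms^2\ \ge\ \frac{\beta^2}{4Mn^2}.
\end{aligned}$$
By (14), $\mathcal R(f+h)+\mathcal R(f-h)\ge c\beta^2n^{-2}$ on $\mathcal E$.

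Let $W$ be as in (2). Since $\mathbb P(|W|>\lambda)\le2e^{-\lambda^2/2}=o(n^{-2d})$, the event $\mathcal E\cap\{|W|\le\lambda\}$ has probability at least $cn^{-2d}$. On this event, both densities in (2) are at least $c/n$. Adding the two versions of (2) with $\Phi=\mathcal R$ gives
$$\mathbb E\,\mathcal R(f)\ge c\,\beta^2n^{-2d-3}.$$
In both cases, insert the bound on $\beta$ from Lemma 5.5. As for the upper bounds, Lemma 5.1 absorbs the powers of $n$ and replaces $\bar\omega$ by $\omega_T$. ∎

### B.3 Proof: Instant Regret and Examples

**Proof of Proposition 5.7.** Put $s=\delta^2\in[0,D^2]$. The decomposition $f=Z_0\psi_0+f^\perp$ gives $g_f=Z_0g_0+g^\perp$, where
$$g_0=(1+s)^{-d/2}e^{-|\xi|^2/(2(1+s))},\qquad\partial_sg_0=\frac{g_0}{2(1+s)}\Big(\frac{|\xi|^2}{1+s}-d\Big).$$
There is $c_0>0$ such that $\partial_sg_0\le-c_0$ for $|\xi|\le1/2$, and $g_0\le1-c_0$ for $|\xi|>1/2$.

Both $g^\perp$ and $\partial_sg^\perp=\frac12\operatorname{Tr}\nabla_\xi^2g^\perp$ are almost surely bounded on $\mathcal X\times[0,D^2]$. Choose $Y$ so that both are at most $Y$ in modulus with positive probability. Intersect this event with the independent event $c_0Z_0\ge2Y+1+D^2$.

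On the intersection, if $|\xi|\le1/2$, then $\partial_sg_f\le-1$, so $g_f\le f(\xi)-s$. If $|\xi|>1/2$, then $g_f\le(1-c_0)Z_0+Y\le f(0)-D^2$. In either case, $g_f\le f(x_*)-s$. ∎

The remaining proofs use a consequence of (H1) and the maximum principle. Suppose that $N$ is a finite union of disjoint discs with centres $v_j$, and that $1\notin N$. Let $U=\sum_jp_jG(\cdot,v_j)$ with $p_j>0$. Then
$$\frac{U(1)}{\max_{\partial N}U}\le\omega_T\le\frac{U(1)}{\min_{\partial N}U}.\tag{15}$$

**Proof of Corollary 6.1.** Take $p_j=1$ in (15). Then $U=\lambda+O(1)$ on $\partial N$, and $U(1)=\sum_j\log(1+\ell^2/\delta_j^2)$. Apply Theorem 5.6. ∎

**Proof of Corollary 6.2.** The Brownian path stopped at the imaginary axis is almost surely compact. It therefore meets the set $N$ for every $T$ exactly when it meets $\overline V$. Hence $\omega_T$ decreases to $\omega(1,\overline V)$.

If $\inf\Delta=0$, then $1\in\overline V$ and the limit is $1$. Otherwise we use Kakutani's theorem: Brownian motion started outside a closed subset of $\mathbb H$ hits it before leaving $\mathbb H$ with positive probability exactly when the set has positive logarithmic capacity (Port and Stone 1978).

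For $V=[v_0,\infty)$, the map $v\mapsto\arcsin(v/v_0)$ takes $\mathbb H\setminus V$ conformally onto the strip $0<\operatorname{Re}w<\pi/2$. The imaginary axis goes to the left edge, and the slit goes to the right edge. Thus $\omega(1,V)=\frac2\pi\arcsin(1/v_0)$. Take $v_0=1+2\delta^2/\ell^2$. ∎

**Proof of Corollary 6.3.** (a) The only centre is $v_1=1+2n^{-2\gamma}$. If $\gamma>1/2$, then eventually $1\in N$ and $\omega_T=1$. If $\gamma\le1/2$, then $G(1,v_1)=2\gamma\lambda+O(1)$, while $G(\cdot,v_1)=\lambda+O(1)$ on $\partial N$. By (15), $\omega_T\to2\gamma$.

(b) First let $0<y<\infty$. Put $\varepsilon=\sqrt{(\log4)/\lambda}$, so that $y_T:=\varepsilon L_T\to y$. The centres are $v_j=1+2\delta_0^2\ell^{-2}4^{-j}$. Since $4^{-L_T}=e^{-O(\sqrt\lambda)}$ is much larger than $1/n$, the discs are disjoint and exclude $1$.

Uniformly in $i$ and $j$, points $v$ on the $i$th circle satisfy
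$$G(v,v_i)=\lambda+O(1),\qquad G(v,v_j)=\min(i,j)\log4+O(1)\quad(j\ne i).$$
Also, $G(1,v_j)=j\log4+O(1)$.

Let $p(s)=\cosh(y_T-s)/\cosh y_T$. Then $p''=p$, $p(0)=1$ and $p'(y_T)=0$. Integration by parts gives
$$p(s)+\int_0^{y_T}\min(s,s')\,p(s')\,ds'=1\qquad(0\le s\le y_T).\tag{16}$$
Take $p_j=p(j\varepsilon)/\lambda$ in (15). On the $i$th circle, uniformly in $i$,
$$U=p(i\varepsilon)+\varepsilon\sum_{j\ne i}\min(i\varepsilon,j\varepsilon)\,p(j\varepsilon)+O(L_T/\lambda)=1+o(1),$$
because the sum is a Riemann sum for the integral in (16). Likewise, using (16) at $s=y_T$,
$$U(1)=\int_0^{y_T}s\,p(s)\,ds+o(1)=1-\frac1{\cosh y}+o(1).$$
By (15), $\omega_T\to1-1/\cosh y$. The cases $y=0$ and $y=\infty$ follow because $\omega_T\in[0,1]$ is nondecreasing in the depth. Theorem 5.6 now gives both parts. ∎
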